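# A short proof of the limit theorems for local M-estimators of the scale function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Ruiz and Zamar (2010) stated strong consistency and asymptotic normality for difference-based local M-estimators of scale in fixed-design heteroscedastic regression. We give a short proof of both results from Hoeffding's inequality and Lindeberg's theorem for independent variables. Weights may be negative and no moments are assumed. As printed, the two statements admit counterexamples. We prove them under the original hypotheses with three repairs: a covariance index is corrected, an integrability condition is made locally uniform, as in the original proof, and negative weights are limited when the errors have atoms. Without the last two repairs, we give necessary and sufficient conditions for the conclusions.

*Keywords:* Asymptotic normality; Heteroscedasticity; Local M-estimators; Robust scale estimation

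## 1. Introduction

Suppose that responses are observed at fixed points $0\le x_1\le\dots\le x_n\le1$ according to

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$

where the errors $U_i$ are independent with common distribution $G$, and the functions $g$ and $\sigma$ are unknown. Differencing neighboring responses nearly removes $g$, so $\sigma$ can be estimated without fitting the regression function.

For constant scale, Rice (1984) averaged squared differences. Local versions were studied by Müller and Stadtmüller (1987) and Brown and Levine (2007). Robust alternatives for constant scale include the median of the absolute differences (Boente et al., 1997), other quantiles (Cunen and Hjort, 2026) and M-estimators (Ghement et al., 2008). Boente, Ruiz and Zamar (2010), hereafter BRZ, introduced local M-estimators for model (1). Their Theorem 4.1 concerns strong consistency. Their main result, Theorem 4.2, concerns asymptotic normality.

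BRZ obtain consistency through the Prohorov distance and the weak continuity of the scale functional. For normality, they expand the estimating equation using three auxiliary random sums and bound four random remainders. They then apply a central limit theorem for dependent variables due to Peligrad and Utev (1997). Three steps are referred to a technical report, which we have not seen. We know of no other proof.

The proof below centers the estimating equation *before* comparing it with its stationary counterpart. The summands then need only be close in mean square, at no particular rate, and this follows from dominated convergence for any bounded continuous function. What remains is a deterministic mean, handled by a Taylor expansion in one variable. No stochastic expansion of the summands is needed, and one lemma supplies consistency, the limiting slope and the normal limit.

The ingredients are classical. Separating a stationary fluctuation from a bias is familiar for locally stationary processes (see Dahlhaus and Subba Rao, 2006). We use the blocking method of Bernstein, as in Hoeffding and Robbins (1948), with the gaps chosen by the pigeonhole principle. This replaces an appeal to general theorems for dependent arrays, such as those of Orey (1958) and Janson (2021). Consistency rests on Pólya's grid argument for monotone functions and the usual sign-change argument (Huber, 1964). We keep from BRZ the use of Hoeffding's inequality on even and odd indices, the bound on the effect of the increments of $\sigma$, and the final linearization at the root.

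The printed statements of BRZ cannot be proved verbatim, since they fail in some cases. Besides proving repaired statements, we therefore determine exactly when their conclusions hold under the printed hypotheses.

Section 2 defines the estimators and Section 3 states the results. Section 4 shows why repairs are needed, and Section 5 contains some final comments. The theorems are proved in the Appendix, which does not depend on Section 4.

## 2. The estimators and the scale functional

Fix $x\in(0,1)$, $a>0$, $b\in(0,1)$ and nonrandom real weights $w_i=w_{n,i}(x)$. Sums run over $1\le i\le n-1$ unless otherwise indicated. BRZ take $G$ in a contamination neighborhood and calibrate $a$ and $b$ at its center. Neither restriction is needed here. Write

$$Y_i^*=Y_{i+1}-Y_i,\qquad Z_i=\sigma(x)(U_{i+1}-U_i),\qquad \sigma_i=\sigma(x_i),\qquad d_i=\sigma_i-\sigma(x),$$

and let $c_n=\sum w_i^2$, $\bar w_n=\max_i|w_i|$ and $p=P(U_1=U_2)$.

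Given a score function $\chi$, put $f_s(y)=\chi(y/(as))$ and

$$L_n(s)=\sum w_if_s(Y_i^*),\qquad L(s)=Ef_s(Z_1),\qquad s>0.$$

The local M-estimator and its target, denoted $\widehat\sigma_{\mathrm M,n}(x)$ and $S(G_x)$ in BRZ, are

$$\widehat\sigma_n=\inf\{s>0:L_n(s)\le b\},\qquad S=\inf\{s>0:L(s)\le b\}.$$

We assume throughout that $S>0$. This is implicit in BRZ, whose defining equation (5) has $S$ in a denominator. Under **H1** below, $L$ is continuous and nonincreasing, with $L(0+)=1-p$ and $L(\infty)=0$. Thus $S>0$ means that $p<1-b$, and then $L(S)=b$. Similarly, $\widehat\sigma_n$ is finite, and $L_n(\widehat\sigma_n)=b$ whenever $\widehat\sigma_n>0$.

## 3. Asymptotic behavior of the estimators

The unstarred assumptions are those of BRZ, with the same numbering.

**H1.** $\chi$ is even and continuous, with $\chi(0)=0$ and $\sup\chi=1$. It is nondecreasing on $[0,\infty)$, and strictly increasing there as long as $\chi<1$.

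**H2.** $\max_i(x_{i+1}-x_i)\to0$.

**H3.** $g$ is continuous on $[0,1]$.

**H4.** $\sigma$ is continuous and strictly positive on $[0,1]$.

**H5.** (i) $\sum w_i\to1$. (ii) $\sum|w_i|\le M$ for a constant $M$. (iii) $\sum|w_i|I_{\{|x_i-x|\ge\delta\}}\to0$ for each $\delta>0$. (iv) $\bar w_n\log n\to0$.

The next condition prevents the estimator from imploding to zero. Here $w_i^+=\max(w_i,0)$.

**H5\*.** $pW<1-b$, where $W=\limsup_n\sum w_i^+$.

**Remark 3.1.** Condition **H5\*** is automatic if $G$ is continuous, since then $p=0$. It is also automatic for nonnegative weights, since then $W=1$. The latter is the setting of the Prohorov-distance argument in BRZ.

**Theorem 3.1.** *Assume **H1**–**H5** and $S>0$.*

*(a) If **H5\*** holds, then $\widehat\sigma_n\to S$ almost surely.*

*(b) With or without **H5\***, $\min\{\widehat\sigma_n,|\widehat\sigma_n-S|\}\to0$ almost surely. Hence $\widehat\sigma_n$ is strongly consistent if and only if $\liminf\widehat\sigma_n>0$ almost surely.*

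For the limit distribution, BRZ add the following assumptions.

**H6.** $g$ is Lipschitz on $[0,1]$.

**H7.** $\max_i(x_{i+1}-x_i)=O(1/n)$.

**H8.** $\chi$ is of class $C^2$, and $\chi_1(u)=u\chi'(u)$ and $\chi_2(u)=u^2\chi''(u)$ are bounded.

**H9.** **H4** holds, and either (i) $\sigma$ is Lipschitz or (ii) $\sum|w_i||\sigma_{i+1}-\sigma_i|=o(c_n^{1/2})$.

**H10.** (i) $\bar w_n=o(c_n^{1/2})$. (ii) $\sum w_i-1=o(c_n^{1/2})$.

**H11.** $\nu(\alpha_1,\alpha_2)=E|\chi'(\alpha_1U_1+\alpha_2U_2)U_2|$ is finite whenever $\alpha_1\alpha_2\ne0$.

**H12.** (i) $c_n^{-1/2}\sum w_id_i\to\beta_1$. (ii) $\sum|w_i|d_i^2=o(c_n^{1/2})$.

The proof of Lemma A.2 in BRZ uses **H11** in the following stronger form.

**H11\*.** $\nu$ is bounded on compact subsets of $(\mathbb R\setminus\{0\})^2$.

**Remark 3.2.** Under **H8**, $\chi'$ is bounded, so **H11\*** holds if $E|U_1|<\infty$. It also holds if $G$ has a density $\gamma$ with $|u|\gamma(u)\le B$. Indeed, $\int|\chi'|=2$ by **H1**, so integrating over $U_2$ gives $\nu\le2B/|\alpha_2|$. Both bounds hold conditionally on $U_1$, so mixtures of the two types are covered. An example is a normal law with Cauchy contamination.

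Define $\beta=\lim c_n^{-1}\sum_{i=1}^{n-2}w_iw_{i+1}$, when the limit exists, and

$$v_1=\operatorname{Var}f_S(Z_1)+2\beta\operatorname{Cov}\big(f_S(Z_1),f_S(Z_2)\big),\qquad v_2=\frac1S\,E\chi_1\Big(\frac{Z_1}{aS}\Big).$$

The effect of unequal scales within a pair of responses is measured by the number

$$\Delta_n=\sum w_i\,E\big[f_S(\sigma_{i+1}U_2-\sigma_iU_1)-f_S(\sigma_iU_2-\sigma_iU_1)\big].\tag{2}$$

**Theorem 3.2.** *Assume **H1**, **H5**–**H10** and **H12**. Suppose that $S>0$, $v_2>0$ and $\beta$ exists.*

*(a) If **H5\*** and **H11\*** hold, then*

$$c_n^{-1/2}(\widehat\sigma_n-S)\xrightarrow{\mathcal D}N\Big(\frac{S\beta_1}{\sigma(x)},\frac{v_1}{v_2^2}\Big).\tag{3}$$

*(b) With or without **H5\***, **H11** and **H11\***, the convergence (3) holds if and only if $P(\widehat\sigma_n\le S/2)\to0$ and $\Delta_n=o(c_n^{1/2})$.*

**Remark 3.3.** Theorem 4.2 of BRZ has $Z_3$ in place of $Z_2$ in $v_1$, which would make the covariance vanish. This is a misprint, since their proof uses $Z_2$. Their assumptions $\beta>0$ and $v_1>0$ are not needed, provided a normal law with variance zero is read as a point mass.

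## 4. Counterexamples to the printed statements

We use the Beaton–Tukey estimator of BRZ. Thus $\chi(u)=1-(1-u^2/c^2)^3$ for $|u|\le c$ and $\chi(u)=1$ otherwise, with $a=\sqrt2$, $b=3/4$ and $c$ calibrated at the standard normal law $\Phi$. Let

$$G=\tfrac23\Phi+\tfrac13H,\qquad x=\tfrac12,\qquad x_i=i/n,\qquad k=\lfloor\sqrt n\rfloor,\qquad j=\lceil n/2\rceil.$$

We take $n$ large, and unspecified weights are zero.

For any $H$ we have $p\le1/9$, so $S>0$. The normal component gives $v_2>0$. Given $U_2$, the variables $f_S(Z_1)$ and $f_S(Z_2)$ are independent and identically distributed, so their covariance is $\operatorname{Var}E[f_S(Z_1)\mid U_2]$. This conditional expectation has mean $b<1$ and tends to $1$ as $U_2\to\infty$. The covariance is therefore positive, and the correction in Remark 3.3 matters. In both examples $\beta=1$, so $v_1>0$.

**Example 4.1 (H5\* cannot be omitted).** Let $H$ be the point mass at $0$, $\sigma\equiv1$ and $g(t)=\max(t-1/2,0)$. Take $w_i=3/k$ for $j-k-1\le i\le j-2$, and $w_i=-2/k$ for $j\le i<j+k$. Then **H1**–**H12** and **H11\*** hold.

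Where the weight is positive, $Y_i^*=U_{i+1}-U_i$ is nonzero with probability $8/9$. Where it is negative, $Y_i^*=U_{i+1}-U_i+1/n$ is nonzero almost surely. By Chebyshev's inequality,

$$L_n(0+)=\sum w_iI_{\{Y_i^*\ne0\}}\xrightarrow{p}3\cdot\tfrac89-2=\tfrac23<b.$$

Thus $P(\widehat\sigma_n=0)\to1$, and both consistency and (3) fail.

**Example 4.2 (H11 cannot replace H11\*).** Let $H$ put mass $1/(l(l+1))$ at $2^l$ for $l\ge1$. Take $g\equiv0$, $\sigma(t)=1+t$ and $w_i=1/k$ for $j\le i<j+k$. Then $c_n=1/k$, and **H1**–**H10**, **H5\*** and **H12** hold, with $\beta_1=0$.

To check **H11**, regard each error as drawn from either $\Phi$ or $H$, and note that $\chi'(u)\neq0$ only for $0<|u|<c$.

- If one of $U_1,U_2$ is a normal draw $N$, the integrand defining $\nu$ is at most $C(1+|N|)$, with $C$ locally bounded on $\{\alpha_1\alpha_2\neq0\}$.
- If $U_1=2^l$ and $U_2=2^m$, then $\alpha_1U_1+\alpha_2U_2$ is $2^{\min(l,m)}$ times either $\alpha_12^r+\alpha_2$ or $\alpha_1+\alpha_22^r$, where $r=|l-m|$. These factors diverge as $r\to\infty$, so only finitely many pairs $(l,m)$ contribute.

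Hence **H11** holds. Now write the difference inside the expectation in (2) as

$$\int_{\sigma_i}^{\sigma_i+1/n}f_S'(\tau U_2-\sigma_iU_1)\,U_2\,d\tau.$$

If $U_1,U_2$ are distinct powers of two, then $|\tau U_2-\sigma_iU_1|\ge U_2/2$, so the integrand is bounded by a constant. If one of them is a normal draw, the bound $C(1+|N|)$ applies. These cases contribute $O(1/n)$ to $\Delta_n$.

In the remaining case, $U_1=U_2=2^l$, the difference is $f_S(2^l/n)\ge0$. It equals $1$ once $2^l\ge acSn$, and the least such $l$ is $O(\log n)$. For that $l$,

$$\Delta_n\ge\frac1{9l^2(l+1)^2}-O(1/n).$$

Since $c_n^{1/2}\sim n^{-1/4}$, we get $c_n^{-1/2}\Delta_n\to\infty$. By Theorem 3.1(a) and (A.4) below, $c_n^{-1/2}(\widehat\sigma_n-S)\to\infty$ in probability.

## 5. Concluding remarks

Centering first separates the roles of the assumptions. The Gaussian fluctuation of the estimating equation requires only a bounded continuous score. Smoothness of the score enters through the mean and the slope, and **H11\*** serves only to bound the number $\Delta_n$. Under the printed hypotheses, (3) can fail only through implosion or through the bias $\Delta_n$, and both possibilities occur. As in BRZ, the theorems do not cover discontinuous scores, such as that of the local median.

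## Appendix

We use two classical results on independent centered random variables.

*Hoeffding's inequality* (Hoeffding, 1963). If $|X_i|\le b_i$, then $P(|\sum X_i|>\eta)\le2\exp\{-\eta^2/(2\sum b_i^2)\}$ for $\eta>0$.

*Lindeberg's theorem, bounded case* (Billingsley, 1995, Theorem 27.2). If the variables $X_{n,j}$ in each row are independent, $|X_{n,j}|\le\varepsilon_n\to0$ and $\sum_j\operatorname{Var}X_{n,j}\to v$, then $\sum_jX_{n,j}\xrightarrow{\mathcal D}N(0,v)$. For $v=0$ this follows from Chebyshev's inequality.

**Lemma A.1.** *Assume **H2**–**H5**, and let $f$ be bounded and continuous.*

*(a) For nonrandom $t_i=t_{n,i}$ with $|t_i|\le|w_i|$, we have $\sum t_i[f(Y_i^*)-Ef(Z_1)]\to0$ almost surely.*

*(b) If also **H10**(i) and **H12**(ii) hold and $\beta$ exists, then*

$$c_n^{-1/2}\sum w_i[f(Y_i^*)-Ef(Y_i^*)]\xrightarrow{\mathcal D}N(0,v_f),$$

*where $v_f=\operatorname{Var}f(Z_1)+2\beta\operatorname{Cov}(f(Z_1),f(Z_2))$.*

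**Proof.** We may suppose $|f|\le1$. Put $e_i=E|f(Y_i^*)-f(Z_i)|\le2$. By dominated convergence,

$$E|f(u+qU_2-rU_1)-f(Z_1)|\to0\quad\text{as }(u,q,r)\to(0,\sigma(x),\sigma(x)).$$

By **H2**–**H4**, the increments of $g$ and $\sigma$ between consecutive design points tend to zero uniformly. So for each $\eta>0$ there is $\delta>0$ such that, for large $n$, $e_i\le\eta$ whenever $|d_i|\le\delta$. Consequently, for large $n$,

$$e_i\le\eta+2\delta^{-2}d_i^2\quad\text{for all }i.\tag{A.1}$$

(a) By **H4** and **H5**(ii),(iii), $\sum|w_i|d_i^2\to0$. Hence $\sum|w_i|e_i\to0$ by (A.1), and we may replace $Ef(Z_1)$ by $Ef(Y_i^*)$. The terms with even index are then independent, centered and bounded by $2|w_i|$. Their sum exceeds $\eta$ in absolute value with probability at most $2\exp\{-\eta^2/(8c_n)\}$. This is summable in $n$, because $c_n\le M\bar w_n=o(1/\log n)$. The same holds for the odd indices, and the Borel–Cantelli lemma gives (a).

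(b) Let $\theta_i=c_n^{-1/2}w_i$, so that $\sum\theta_i^2=1$ and $\max|\theta_i|\to0$. By **H12**(ii), $\sum\theta_i^2d_i^2\le\sum|\theta_i|d_i^2\to0$. Separating even and odd indices and using (A.1),

$$\operatorname{Var}\sum\theta_i[f(Y_i^*)-f(Z_i)]\le4\sum\theta_i^2e_i\to0.$$

It therefore suffices to treat $T_n=\sum\theta_i[f(Z_i)-Ef(Z_1)]$, whose variance tends to $v_f$.

Choose integers $k=k_n\to\infty$ with $k\max|\theta_i|\to0$. In some residue class modulo $k$, the $\theta_i^2$ add up to at most $1/k$. The terms in that class are independent once $k\ge2$, so deleting them changes $T_n$ by at most $k^{-1/2}$ in $L^2$. The remaining indices form runs of length less than $k$, and different runs involve disjoint sets of errors. The sums over the runs are thus independent, centered and bounded by $2k\max|\theta_i|\to0$. Their total variance tends to $v_f$, so Lindeberg's theorem applies. □

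**Proof of Theorem 3.1.** By definition, $L>b$ on $(0,S)$. Also $L<b$ on $(S,\infty)$. Otherwise $f_s(Z_1)=f_S(Z_1)$ almost surely for some $s>S$. By **H1**, almost surely either $Z_1=0$ or $f_S(Z_1)=1$. Then $L=b$ on $(0,S]$, a contradiction.

Fix $0<r<r'$. By Lemma A.1(a) and **H5**, almost surely $L_n(r)\to L(r)$ and

$$\sup_{r\le s\le r'}|L_n(s)-L_n(r)|\le\sum|w_i|\,(f_r-f_{r'})(Y_i^*)\le M[L(r)-L(r')]+o(1).$$

Apply this to consecutive points of finer and finer finite grids. Since $L$ is continuous, almost surely $L_n\to L$ uniformly on compact subsets of $(0,\infty)$. Thus, for each $0<\eta<S/2$, eventually $L_n>b$ on $[\eta,S-\eta]$ and $L_n(S+\eta)<b$. This proves (b).

For (a), note that

$$\inf_{0<s\le\delta}L_n(s)\ge\sum w_i-\sum w_i^+[1-f_\delta(Y_i^*)].$$

By Lemma A.1(a), the lower limit of the right side is almost surely at least $1-W[1-L(\delta)]$. As $\delta\to0$, this tends to $1-pW>b$. So for some $\delta>0$, almost surely $\widehat\sigma_n\ge\delta$ eventually, and (a) follows from (b). □

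**Proof of Theorem 3.2.** The hypotheses imply **H2**–**H4**. We have

$$\partial_sf_s(y)=-\frac1s\,\chi_1\Big(\frac y{as}\Big),\qquad \partial_s^2f_s(y)=\frac1{s^2}(2\chi_1+\chi_2)\Big(\frac y{as}\Big).$$

Hence, by **H8** and **H5**(ii), $L$ is of class $C^2$ with $L'(S)=-v_2$, and $|L_n''|$ is bounded on $[S/2,\infty)$ by a nonrandom constant independent of $n$.

*The mean.* The values of $\sigma$ lie in a compact subset of $(0,\infty)$. A Taylor expansion of $\tau\mapsto L(S\sigma(x)/\tau)$ at $\tau=\sigma(x)$ gives, uniformly in $i$,

$$Ef_S(\sigma_iU_2-\sigma_iU_1)=L\Big(\frac{S\sigma(x)}{\sigma_i}\Big)=b+\frac{v_2S}{\sigma(x)}\,d_i+O(d_i^2).$$

Since $f_S$ is Lipschitz, removing $g(x_{i+1})-g(x_i)=O(1/n)$ from every $Y_i^*$ changes $L_n(S)$ by $O(\bar w_n)$. Therefore

$$EL_n(S)=\Delta_n+b\sum w_i+\frac{v_2S}{\sigma(x)}\sum w_id_i+O\Big(\bar w_n+\sum|w_i|d_i^2\Big).$$

Put $\mu=S\beta_1/\sigma(x)$. By **H10**, **H12** and Lemma A.1(b) with $f=f_S$,

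$$c_n^{-1/2}[L_n(S)-b-\Delta_n]\xrightarrow{\mathcal D}N(v_2\mu,v_1).\tag{A.2}$$

*Part (b).* Since $c_n\to0$, (3) implies $P(\widehat\sigma_n\le S/2)\to0$. We may thus assume this condition in both directions. Theorem 3.1(b) then gives $\widehat\sigma_n\xrightarrow{p}S$. On the event $\{\widehat\sigma_n>S/2\}$ we have $L_n(\widehat\sigma_n)=b$, and the bound on $L_n''$ yields

$$L_n(S)-b=V_n(\widehat\sigma_n-S),\qquad V_n=-L_n'(S)+O(|\widehat\sigma_n-S|).\tag{A.3}$$

Set $V_n=v_2$ off this event. Lemma A.1(a), applied to $f=\partial_sf_s|_{s=S}$, shows that $V_n\xrightarrow{p}v_2>0$. Combining (A.2) and (A.3),

$$V_n\,c_n^{-1/2}(\widehat\sigma_n-S)-c_n^{-1/2}\Delta_n\xrightarrow{\mathcal D}N(v_2\mu,v_1).\tag{A.4}$$

If $c_n^{-1/2}\Delta_n\to0$, Slutsky's lemma gives (3). Conversely, under (3) the first term in (A.4) already has the limit $N(v_2\mu,v_1)$, so the nonrandom shifts $c_n^{-1/2}\Delta_n$ must tend to zero.

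*Part (a).* Under **H5\***, Theorem 3.1(a) gives $P(\widehat\sigma_n\le S/2)\to0$. The difference inside the expectation in (2) is $\int_{\sigma_i}^{\sigma_{i+1}}f_S'(\tau U_2-\sigma_iU_1)U_2\,d\tau$. By **H11\***, uniformly in $i$ and $\tau$,

$$E|f_S'(\tau U_2-\sigma_iU_1)U_2|=\frac1{aS}\,\nu\Big(-\frac{\sigma_i}{aS},\frac{\tau}{aS}\Big)\le C.$$

Hence $|\Delta_n|\le C\sum|w_i||\sigma_{i+1}-\sigma_i|$. This is $o(c_n^{1/2})$ under **H9**(ii). Under **H9**(i) it is $O(\bar w_n)=o(c_n^{1/2})$, by **H7** and **H10**(i). Part (b) now gives (3). □
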